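# Tracking a growing number of experts from bandit feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with a growing set of experts when the learner follows one expert per round and sees only the loss of that expert. The learner is compared with the *sequences of fresh experts* of Mourtada and Maillard, which may shift to an expert only in the round in which it enters. With $M$ experts, $T$ rounds and $k\ge1$ shifts, existing bandit algorithms guarantee a regret of order $\sqrt{kMT}$ at best. We show that the minimax regret is of order $\min\{T,\sqrt{MT\log(k+1)}\}$, so that the dependence on the number of shifts drops exponentially. In particular, an anytime and parameter-free algorithm competes with all fresh sequences, or equivalently with all rankings of the experts, at the optimal rate $\sqrt{MT\log M}$. We also determine, up to a universal constant, which guarantees can hold for all $k$ at once against adaptive adversaries. The upper bounds rest on two devices: an "ageing trick", which gives each expert its own clock, and a "handicap trick", which plays the part of a prior. The lower bounds hide good experts at all dyadic time scales simultaneously.

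## 1 Introduction

In many sequential decision problems, the set of options expands while the game is being played. Mourtada and Maillard (2017) developed aggregation algorithms for this situation, and singled out a comparison class that has no counterpart for a fixed ensemble. A *sequence of fresh experts* may adopt a newcomer at the moment it enters, and must otherwise keep its current expert. Their algorithms see the losses of all experts. A shift to a fresh expert is then cheaper than a shift to an incumbent, since its time need not be encoded, but the saving is only a logarithmic term per shift.

As the ensemble grows, it may become impossible to evaluate every expert, and often only the deployed one can be evaluated. This raises the following question: *what does a shift to a fresh expert cost under bandit feedback?* For a fixed set of $M$ experts, $k$ shifts multiply the minimax regret $\sqrt{MT}$ by at least a constant times $\sqrt k$, because the whole set must be explored again after each shift. A fresh sequence can shift up to $M-1$ times, and the known bounds against all such sequences are vacuous once $M\geq\sqrt T$.

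We prove that $k$ fresh shifts multiply the regret by a factor of order $\sqrt{\log k}$, and that this factor is necessary. Informally, a fresh sequence can only hold an expert from its entry onwards, so the record of an expert never has to be forgotten. It suffices to examine each expert again whenever its age doubles, and only the ages between $T/k$ and $T$ matter.

**Related work.** Growing ensembles were studied under full information by Shalizi et al. (2011) and by Mourtada and Maillard (2017). In the branching model of Gofer et al. (2013), a new expert inherits the past of a single parent, so there are only as many comparators as experts. Bandits with arriving arms have been studied under stochastic assumptions (Ghalme et al., 2020; Zheng et al., 2026).

For adversarial losses, the best bounds we know of for our problem come from general algorithms. Exp3.S, or Exp4 run over the fresh sequences (Auer et al., 2002), gives $\sqrt{kMT}$ up to logarithmic factors. The ranking regret bound of Kleinberg et al. (2010) for sleeping bandits gives $O(M\sqrt{T\log M})$. Nguyen and Mehta (2024) control the bandit regret against a single sleeping expert over its period of activity, but adding such bounds over the segments of a sequence again costs a power of $k$. Shayestehmanesh et al. (2019) determine the ranking regret for a shrinking ensemble under full information.

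Our algorithm modifies the implicitly normalized forecaster of Audibert and Bubeck (2009), in the anytime form of Zimmert and Seldin (2021). Clocks attached to individual experts appear in full-information sleeping algorithms (Jun et al., 2017), and our entry rule is an analogue of the abstention trick (Chernov and Vovk, 2009). Biases that favour some comparators over others were used by Lattimore (2015) and Foster et al. (2020).

For a fixed ensemble, Marinov and Zimmert (2021) showed that adapting to an unknown number of shifts has a polynomial price against adaptive adversaries. We borrow their idea of withdrawing a good arm once it has been explored. The oblivious version of that problem is addressed by Zhang (2026).

**Outline.** Section 2 describes the setting and summarizes the results. Section 3 recalls the implicitly normalized forecaster and proves a one-step inequality. Section 4 introduces our algorithm, with a generic bound and its parameter-free instance. Section 5 derives bounds that depend on the number of shifts, and extends them to shifts to incumbents. Section 6 gives the lower bounds. The longer proofs are in the appendices.

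## 2 Overview of the results

Experts are numbered in order of entry. At round $t$, the experts $1,\dots,M_t$ are present, where $1\le M_1\le M_2\le\cdots$. This *schedule* is deterministic, and $M_t$ is revealed at the start of round $t$. The adversary sets losses $\ell_{i,t}\in[0,1]$ for $i\le M_t$. The learner then draws $I_t\le M_t$, and incurs and observes $\ell_{I_t,t}$ only.

The adversary is *oblivious* if the losses are fixed in advance, and *adaptive* if those of round $t$ may depend on $I_1,\dots,I_{t-1}$. All our upper bounds hold against adaptive adversaries.

**Notations.** We write $m_t=M_t-M_{t-1}$, with $M_0=0$. The entry time of expert $i$ is $\tau_i$, and its *age* at round $t\ge\tau_i$ is $u_{i,t}=t-\tau_i+1$.

A sequence $i^T=(i_1,\dots,i_T)$ is *admissible* if $i_t\le M_t$ for all $t$. A *shift* is a round $t\geq2$ with $i_t\ne i_{t-1}$. It is *fresh* if $\tau_{i_t}=t$, and *incumbent* otherwise. A *fresh sequence* is an admissible sequence whose shifts are all fresh. The regret against a deterministic admissible sequence is
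$$R_T(i^T)=\mathbb E\sum_{t=1}^T(\ell_{I_t,t}-\ell_{i_t,t}).$$
This is a pseudo-regret. For an oblivious adversary, its maximum over a class is the expected regret against the best sequence of the class in hindsight.

**(a) All fresh sequences.** Algorithm GrowingINF, with no parameter and no knowledge of $T$ or of future arrivals, satisfies for every $T$ and every fresh sequence (Theorem 3)
$$R_T(i^T)\le\sqrt{M_TT}\,\Big(8+2\sqrt{1+\log M_T}\Big).\tag{1}$$

Fresh sequences are exactly those obtained by fixing a ranking and always following the best-ranked expert present. Indeed, that expert can only be displaced by a newcomer. Conversely, one may rank the experts used by a fresh sequence in reverse order of use, ahead of all others. Thus (1) improves the known bound on the ranking regret by a factor $\sqrt{M_T}$ for growing ensembles.

**(b) Fresh sequences with at most $k$ shifts.** Let $\mathcal R(T,M,k)$ be the minimax regret against this class, for the worst schedule with $M_T\le M$. For all $1\le k<M\le T$, Corollary 5 and Theorem 7 give, up to universal constants,
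$$\mathcal R(T,M,k)\asymp\min\Big\{T,\sqrt{MT\log(k+1)}\Big\}.\tag{2}$$
The upper bound only requires knowledge of $k$. The lower bound holds for oblivious adversaries, even if the learner knows $T$ and the schedule.

**(c) An unknown number of shifts.** Suppose that we ask for a regret of at most $\rho_r\sqrt{M_TT}$ against fresh sequences with at most $2^r$ shifts, for all $r\ge0$ at once. Up to a universal factor in the regret, this is possible against adaptive adversaries if and only if (Theorems 4 and 8)
$$\sum_{r\ge0}\frac1{\rho_r}\le\rho_0.\tag{3}$$
For instance, the rate $\sqrt{M_TT}\,\log k\,(\log\log k)^2$ can be attained for all large $k$ by one algorithm, while $\sqrt{M_TT}\,\log k$ cannot.

**(d) Arbitrary admissible sequences.** Against at most $k_0\geq 1$ fresh and $k_1$ incumbent shifts, a tuned variant has regret of order (Theorem 6)
$$\sqrt{MT\,\big(\log(k_0+1)+k_1\log(MT)\big)}.$$

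The two characterizations (2) and (3) are our main results.

## 3 Preliminary: the implicitly normalized forecaster

Given scores $S_1,\dots,S_M\in\mathbf R$ and *clocks* $a_1,\dots,a_M>0$, consider
$$F(\lambda)=\lambda-\sum_{i=1}^M\frac{a_i}{S_i-\lambda},\qquad\lambda<\min_iS_i.\tag{4}$$
Its derivative $1-\sum_ia_i/(S_i-\lambda)^2$ decreases strictly from $1$ to $-\infty$. Hence $F$ has a unique maximizer $\Lambda$, and the numbers
$$p_i=\frac{a_i}{(S_i-\Lambda)^2}\tag{5}$$
form a probability vector. Since $p_i\le1$, we have $S_i-\Lambda\ge\sqrt{a_i}$.

The usual anytime forecaster samples from (5), with estimated cumulative losses as scores and with all clocks proportional to $t$. The next lemma controls one term of (4) when its clock advances by one and its score increases by a loss estimate $Z$ and a constant $b$.

**Lemma 1.** *Let $a>0$, $x\ge4$ and $b\ge0$. Let $Z\ge0$ be a random variable with $\mathbb EZ=\ell\in[0,1]$ and $\mathbb EZ^2\le x^2/a$. Then*
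$$D:=\frac{a\ell}{x^2}-\mathbb E\Big[\frac ax-\frac{a+1}{x+b+Z}\Big]$$
*satisfies $D\le2/x$. If $b>0$, it also satisfies $D\le2/(ab)$.*

**Proof.** Let $y=x+b$. For $z\ge0$ we have $\frac1{y+z}\le\frac1y-\frac z{y^2}+\frac{z^2}{y^3}$. Since $a\,\mathbb EZ^2\le y^2$ and $\frac1{y+Z}\le\frac1y$, this gives
$$\mathbb E\,\frac{a+1}{y+Z}\le\frac ay-\frac{a\ell}{y^2}+\frac2y.$$
Using $y\ge x\ge4$, we get
$$D\le\frac2y-a\Big(\frac1x-\frac1y\Big)\Big(1-\frac\ell x-\frac\ell y\Big)\le\frac2y-\frac{ab}{2xy}\le\frac2y-\frac{ab}{2y^2}.$$
The right-hand side is at most $2/x$. If $b>0$, its maximum over $y>0$ is $2/(ab)$. ∎

## 4 Growing experts and individual clocks: the "ageing trick"

### 4.1 The algorithm and a generic bound

We make two changes to the usual forecaster. The clock of an expert measures its own age, and a newcomer starts with a score just above the last normalizer $\Lambda$. We also allow deterministic *handicaps* $b_{i,t}$, which may depend on the schedule up to round $t$.

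> **Algorithm GrowingINF**
>
> **Parameters:** handicaps $b_{i,t}\ge0$. **Initialization:** $\Lambda_0=0$.
>
> For $t=1,2,\dots$:
>
> 1. Set $S_{i,t}=\Lambda_{t-1}+4$ for each new expert $i$.
> 2. Set $a_{i,t}=u_{i,t}+15$ for $i\le M_t$. Find $\Lambda_t<\min_iS_{i,t}$ such that the numbers $p_{i,t}=a_{i,t}/(S_{i,t}-\Lambda_t)^2$ sum to one.
> 3. Draw $I_t\sim p_t$, and set $\hat\ell_{i,t}=\ell_{i,t}\mathbf 1\{I_t=i\}/p_{i,t}$.
> 4. Set $S_{i,t+1}=S_{i,t}+\hat\ell_{i,t}+b_{i,t}$ for $i\le M_t$.

The algorithm stores $O(M_t)$ numbers. Like the usual forecaster, it solves one monotone scalar equation per round, and each evaluation of that equation takes time $O(M_t)$.

**Proposition 2.** *Let $T\ge1$ and let $i^T$ be a fresh sequence. If all handicaps are zero, then*
$$R_T(i^T)\le4M_T+2\sum_{t=1}^T\Big(\sum_{i\le M_t}\frac1{u_{i,t}}\Big)^{1/2}.\tag{6}$$
*If all handicaps are positive, then*
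$$R_T(i^T)\le4M_T+\sum_{t=1}^Tb_{i_t,t}+2\sum_{t=1}^T\sum_{i\le M_t}\frac1{u_{i,t}\,b_{i,t}}.\tag{7}$$

**Proof.** For the analysis, perform step 2 at round $T+1$ with no new expert, and set $i_{T+1}=i_T$. Let $F_t$ be the function (4) at round $t$. Let $V_t=F_t(\Lambda_t)$ and $x_{i,t}=S_{i,t}-\Lambda_t$. Since $a_{i,t}\ge16$, we have $x_{i,t}\ge4$.

*Upper bound on $V_{T+1}$.* The shifts cut $\{1,\dots,T+1\}$ into segments. The expert $i$ held on a segment $[s,s']$ entered at round $s$, so
$$\Lambda_{s'}+4\le S_{i,s'}=\Lambda_{s-1}+4+\sum_{t=s}^{s'-1}(\hat\ell_{i,t}+b_{i,t}).\tag{8}$$
The constants cancel, and the normalizers telescope over the segments. As estimates and handicaps are nonnegative,
$$V_{T+1}\le\Lambda_{T+1}\le\sum_{t=1}^T(\hat\ell_{i_t,t}+b_{i_t,t}).\tag{9}$$

*Lower bound on $V_{T+1}$.* We have $V_1\ge F_1(0)=-4M_1$. All scores at round $t+1$ exceed $\Lambda_t$, so $V_{t+1}\ge F_{t+1}(\Lambda_t)$. Each newcomer contributes $-16/4$ to $F_{t+1}(\Lambda_t)$, and therefore
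$$V_{t+1}-V_t\ge-4m_{t+1}+\sum_{i\le M_t}\Big[\frac{a_{i,t}}{x_{i,t}}-\frac{a_{i,t}+1}{x_{i,t}+b_{i,t}+\hat\ell_{i,t}}\Big].\tag{10}$$

Given the past and the losses of round $t$, the estimate $\hat\ell_{i,t}$ has mean $\ell_{i,t}$ and second moment at most $1/p_{i,t}=x_{i,t}^2/a_{i,t}$. The bracket in (10) thus has conditional mean $p_{i,t}\ell_{i,t}-D_{i,t}$, with $D_{i,t}$ as in Lemma 1. Summing (10), comparing with (9) and taking expectations yields
$$R_T(i^T)\le4M_T+\sum_{t=1}^Tb_{i_t,t}+\mathbb E\sum_{t=1}^T\sum_{i\le M_t}D_{i,t}.$$
The first bound of Lemma 1 gives $D_{i,t}\le2\sqrt{p_{i,t}/u_{i,t}}$, and (6) follows by Cauchy–Schwarz. The second bound gives (7). ∎

### 4.2 Application to all fresh sequences

The right-hand side of (6) depends only on the schedule. It remains to bound it.

**Theorem 3.** *Let $B_T\le M_T$ be the number of rounds $t\le T$ with $m_t>0$. With zero handicaps, GrowingINF satisfies, for every $T\ge1$ and every fresh sequence,*
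$$R_T(i^T)\le\sqrt{M_TT}\,\Big(8+2\sqrt{1+\log B_T}\Big).$$

**Proof.** Since $R_T\le T$, we may assume $M_T\le T$, so that $4M_T\le4\sqrt{M_TT}$. Let $d=T/B_T\ge1$. We split the inner sum of (6) according to whether $u_{i,t}\le d$, and use the subadditivity of the square root.

Group the experts of age at most $d$ by their entry time $s$. Their contribution to the sum over $t$ is at most
$$\sum_{s\le T}\sqrt{m_s}\sum_{1\le u\le d}u^{-1/2}\le\sqrt{B_TM_T}\cdot2\sqrt d=2\sqrt{M_TT}.$$
By Cauchy–Schwarz, the older experts contribute at most
$$\Big(TM_T\sum_{d<u\le T}\frac1u\Big)^{1/2}\le\sqrt{M_TT(1+\log B_T)}.$$
Inserting both bounds in (6) concludes the proof. ∎

**Remark 1.** For a fixed ensemble, $B_T=1$ and we recover the minimax rate $\sqrt{MT}$. By Theorem 7 below, the dependence on $B_T$ cannot be improved.

## 5 Counting the shifts: the "handicap trick"

### 5.1 Regret against fresh sequences with few shifts

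A sequence with few shifts spends little time on very young experts. By (7), we can give these experts large handicaps at little cost, and this reduces the price of exploring them.

Call *profile* a nondecreasing sequence $\rho=(\rho_r)_{r\ge0}$ in $(0,\infty]$ with $\rho_0<\infty$, and let $\Gamma(\rho)=\sum_r1/\rho_r$. We smooth a profile by setting
$$g_0=\rho_0,\qquad g_{j+1}=\min\{\sqrt2\,g_j,\ \rho_{j+1}\}.$$
Then $g_j\le\rho_j$ and $g_j\le g_{j+1}\le\sqrt2\,g_j$.

Let $\mathcal C=\{j:g_j=\rho_j\}$, which contains $0$. From each element of $\mathcal C$ until just before the next one, $1/g_j$ is geometric with ratio $2^{-1/2}$. Since $\sum_{l\ge0}2^{-l/2}<3.5$, for every $J$ we have
$$\sum_{j<J}\frac1{\rho_j}\le\sum_{j<J}\frac1{g_j}\le3.5\sum_{j\in\mathcal C,\ j<J}\frac1{\rho_j}.\tag{11}$$
The handicaps associated with $\rho$ are
$$b_{i,t}=\sqrt{i/t}\;g_{j(i,t)},\qquad j(i,t)=\big\lfloor\log_2(t/u_{i,t})\big\rfloor.\tag{12}$$
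They depend neither on $T$ nor on future arrivals.

**Theorem 4.** *With the handicaps (12), GrowingINF satisfies, for every $T\ge1$, every $r\ge0$ and every fresh sequence with at most $2^r$ shifts,*
$$R_T(i^T)\le\big(4+7\rho_r+56\,\Gamma(\rho)\big)\sqrt{M_TT}.$$
*In particular, if $\Gamma(\rho)\le\rho_0$, then $R_T(i^T)\le67\rho_r\sqrt{M_TT}$.*

The proof is in Appendix A. The choice $\rho_r=(r+2)\log^2(r+2)$ gives the adaptive rate announced in Section 2. When a bound $k$ on the number of shifts is known, let $r=\lceil\log_2k\rceil$, and take $\rho_l=\sqrt{8(r+1)}$ for $l\le r$ and $\rho_l=\infty$ for $l>r$. This gives the upper bound in (2).

**Corollary 5.** *For each $k\ge1$, this choice ensures, for every $T$ and every fresh sequence with at most $k$ shifts,*
$$R_T(i^T)\le44\sqrt{M_TT\,(2+\log_2k)}.$$

### 5.2 Regret against arbitrary admissible sequences

Inequality (8) fails after a shift to an incumbent, whose score may be very large. To handle such shifts, we give each expert a second weight $w_{i,t}$, updated in the manner of Fixed Share (Herbster and Warmuth, 1998).

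Let $\eta\in(0,1]$ and $\gamma=\eta^2/2$, and set $w_{i,\tau_i}=0$. In step 2, we now choose $\Lambda_t<\min_iS_{i,t}$ so that the numbers
$$p_{i,t}=\frac{a_{i,t}}{(S_{i,t}-\Lambda_t)^2}+w_{i,t}\,e^{\eta\Lambda_t}$$
sum to one. In step 4, we also set $w_{i,t+1}=w_{i,t}\,e^{-\eta\hat\ell_{i,t}}+\gamma\,e^{-\eta\Lambda_t}$. We call this algorithm GrowingShareINF.

**Theorem 6.** *With the handicaps (12), GrowingShareINF satisfies, for every $T$ and every admissible sequence with at most $2^r$ fresh shifts and at most $k_1$ incumbent shifts,*
$$R_T(i^T)\le\big(4+7\rho_r+56\,\Gamma(\rho)\big)\sqrt{M_TT}+\eta M_TT+\frac{k_1}\eta\log\frac2{\eta^2}.$$

The proof is in Appendix B. Suppose that $T$, a bound $M\ge M_T$ with $MT\ge8$, and bounds $k_0,k_1\ge1$ on the two numbers of shifts are known. Take the profile of Corollary 5 for $k_0$, and $\eta=\sqrt{k_1\log(MT)/(MT)}$. Then
$$R_T(i^T)\le44\sqrt{MT(2+\log_2k_0)}+2\sqrt{k_1MT\log(MT)},$$
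a bound which is trivially true if this $\eta$ exceeds $1$. Up to its logarithm, the second term is already necessary for a fixed ensemble, as one sees by concatenating $k_1$ independent bandit problems.

## 6 Optimality: hiding good experts at every scale

### 6.1 The dyadic schedule

Both lower bounds use the same schedule. Fix integers $J,m,n\ge1$. Time consists of $2^J$ *blocks* of $n$ rounds, and $m$ experts enter at the first round of each block. Thus $M=m2^J$ and $T=n2^J$.

For $0\le j<J$, cut the horizon into $2^j$ equal intervals, called the *nodes* of level $j$. The *candidates* of a node are the experts that enter during its first half, and its *window* is its second half. A node of level $j$ has
$$K_j=M2^{-j-1}\ \text{ candidates and a window of }\ W_j=T2^{-j-1}\ \text{ rounds.}$$
For a candidate $i$ of a node $v$, the *cell* $(v,i)$ is the set of pairs $(i,t)$ with $t$ in the window of $v$. We write $N_{v,i}$ for the number of rounds $t$ such that $(I_t,t)$ lies in this cell. Each level has $M/2$ cells.

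We shall use two facts.

- **The cells are disjoint.** If $t$ lies in the block of $\tau_i$, then $(i,t)$ is in no cell. If $t$ lies in a later block, then $(i,t)$ is in exactly one cell, whose node is the smallest one containing both $\tau_i$ and $t$.
- **Disjoint nodes can all be exploited.** Choose one candidate in each of several disjoint nodes. The fresh sequence that adopts each chosen expert at its entry holds it throughout the corresponding window. It makes at most one shift per node.

### 6.2 The minimax regret

**Theorem 7.** *Consider the dyadic schedule with $J\ge11$. For every learner, there are fixed losses and a fresh sequence with at most $2^{J-1}$ shifts such that*
$$R_T(i^T)\ge\frac1{100}\min\Big\{T,\sqrt{(J-1)MT}\Big\}.$$

The proof is in Appendix C. Each node independently receives a slightly better candidate with probability $1/J$. Such nodes cover a constant fraction of the horizon, but they reveal nothing about each other, so the learner has to search all $JM/2$ cells.

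To deduce the lower bound in (2), let $1\le k<M\le T$ be arbitrary and set $J=\lfloor\log_2(k+1)\rfloor$. Then $2^J\le M$ and $2^{J-1}\le k$.

- If $J\ge11$, apply Theorem 7 with $m=\lfloor M2^{-J}\rfloor$ and $n=\lfloor T2^{-J}\rfloor$, and set all later losses to zero. The rounding loses at most a factor $2$ in each of $M$ and $T$.
- If $J\le10$, use the lower bound $\frac1{20}\min\{T,\sqrt{MT}\}$ on the regret against the best of $M\ge2$ fixed arms (Auer et al., 2002, Theorem 5.1).

**Remark 2.** Under full information, the minimax regret against all fresh sequences is of order $\sqrt{MT}$ for $2\le M\le T$. Indeed, there are at most $2^M$ such sequences, and $\lfloor M/2\rfloor$ two-expert games can be played in succession. By (2), bandit feedback costs at most a factor of order $\sqrt{\log M}$ for this class.

### 6.3 The price of not knowing the number of shifts

**Theorem 8.** *Let $\rho$ be a profile. Suppose that for every schedule and every $T$, some learner guarantees*
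$$R_T(i^T)\le\rho_r\sqrt{M_TT}$$
*against every adaptive adversary, for all $r\geq0$ and all fresh sequences with at most $2^r$ shifts. Then $\Gamma(\rho)\le C\rho_0$, where $C=2\cdot10^7$.*

The proof is in Appendix D. Its conclusion says that the profile $\sqrt C\rho$ satisfies (3). By Theorem 4, GrowingINF therefore matches every attainable profile up to a universal factor. We have not tried to optimize the constants.

**Conclusion.** Under bandit feedback, fresh and incumbent shifts have very different costs: the squared regret is logarithmic in the number of the former and linear in the number of the latter. We determined the minimax regret against fresh sequences, and the attainable trade-offs between different numbers of shifts, up to universal constants. Theorem 8 uses an adaptive adversary. We leave open whether the rate (2) can be attained for all $k$ at once against oblivious adversaries, as well as the corresponding high-probability bounds.

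## References

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

A. Chernov and V. Vovk. Prediction with expert evaluators' advice. *ALT*, 2009.

D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.

G. Ghalme, S. Dhamal, S. Jain, S. Gujar, and Y. Narahari. Ballooning multi-armed bandits. arXiv:2001.10055, 2020.

E. Gofer, N. Cesa-Bianchi, C. Gentile, and Y. Mansour. Regret minimization for branching experts. *COLT*, 2013.

M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32(2):151–178, 1998.

K.-S. Jun, F. Orabona, S. Wright, and R. Willett. Improved strongly adaptive online learning using coin betting. *AISTATS*, 2017.

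R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 80:245–272, 2010.

T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.

J. Mourtada and O.-A. Maillard. Efficient tracking of a growing number of experts. *ALT*, PMLR 76:517–539, 2017.

Q. Nguyen and N. A. Mehta. Near-optimal per-action regret bounds for sleeping bandits. arXiv:2403.01315, 2024.

C. R. Shalizi, A. Z. Jacobs, K. L. Klinkner, and A. Clauset. Adapting to non-stationarity with growing expert ensembles. arXiv:1103.0949, 2011.

H. Shayestehmanesh, S. Azami, and N. A. Mehta. Dying experts: efficient algorithms with optimal regret bounds. *NeurIPS*, 2019.

M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

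D. Zheng, X. Xu, and Y. Yang. Multi-armed bandits with arriving arms: sequential screening, dynamic regret, and sublinear guarantees. arXiv:2606.09002, 2026.

J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 22, 2021.

## Appendix A. Proof of Theorem 4

As before, we may assume $M_T\le T$, so the first term of (7) is at most $4\sqrt{M_TT}$. We bound the other two.

*The handicaps of the comparison sequence.* Let $\omega_j$ be the sum of $t^{-1/2}$ over the rounds $t\le T$ with $j(i_t,t)=j$. Then $\sum_j\omega_j\le2\sqrt T$.

Let $j\ge1$. A round counted in $\omega_j$ satisfies $2^ju_{i_t,t}\le t\le T$. The first segment has no such round, because $u_{i_t,t}=t$ there. On any other segment each age occurs at most once, so the segment contributes at most
$$\sum_{1\le u\le T2^{-j}}(2^ju)^{-1/2}\le2^{1-j}\sqrt T.$$
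Hence $\omega_j\le2\sqrt T\,2^{r-j}$. We have $g_j\le g_r$ for $j\le r$ and $g_j\le2^{(j-r)/2}g_r$ for $j>r$, so
$$\sum_{t=1}^Tb_{i_t,t}\le\sqrt{M_T}\sum_jg_j\omega_j\le2\sqrt{M_TT}\,g_r\Big(1+\sum_{j>r}2^{(r-j)/2}\Big)\le7\rho_r\sqrt{M_TT}.\tag{13}$$

*The exploration term.* Fix $i$ and $j$. We claim that
$$\sum_{\tau_i\le t\le T:\ j(i,t)=j}\frac{\sqrt t}{u_{i,t}}\le4\sqrt T.\tag{14}$$
If $j=0$, then $u_{i,t}>t/2$, and the sum is at most $\sum_{t\le T}2/\sqrt t\le4\sqrt T$.

If $j\ge1$, the identity $t/u_{i,t}=1+(\tau_i-1)/u_{i,t}$ gives
$$2^j-1\le\frac{\tau_i-1}{u_{i,t}}<2^{j+1}-1\le3(2^j-1).$$
The ages concerned thus lie in $[u_0,3u_0)$, where $u_0$ is the smallest of them. Their inverses sum to at most $2$, which proves (14).

By (14), (11) and $\sum_{i\le M_T}i^{-1/2}\le2\sqrt{M_T}$,
$$2\sum_{t=1}^T\sum_{i\le M_t}\frac1{u_{i,t}b_{i,t}}\le16\sqrt{M_TT}\sum_j\frac1{g_j}\le56\,\Gamma(\rho)\sqrt{M_TT}.\tag{15}$$
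Inserting (13) and (15) in (7) proves the first claim. For the second, note that $\Gamma(\rho)\le\rho_0$ implies $\rho_0\ge1$. ∎

## Appendix B. Proof of Theorem 6

We may again assume $M_T\le T$. We follow the proof of Proposition 2 with
$$F_t(\lambda)=\lambda-\sum_{i\le M_t}\frac{a_{i,t}}{S_{i,t}-\lambda}-\frac1\eta\sum_{i\le M_t}w_{i,t}\,e^{\eta\lambda}.$$
This function is concave and is maximized at $\Lambda_t$. We still have $x_{i,t}\ge4$, $V_1\ge-4M_1$ and $V_{T+1}\le\Lambda_{T+1}$. Write $p'_{i,t}=w_{i,t}e^{\eta\Lambda_t}$, so that $p_{i,t}=a_{i,t}/x_{i,t}^2+p'_{i,t}$.

*Lower bound on $V_{T+1}$.* The right-hand side of (10) gains the term
$$\frac1\eta\sum_{i\le M_t}\Big(p'_{i,t}\big(1-e^{-\eta\hat\ell_{i,t}}\big)-\gamma\Big).$$
Since $1-e^{-z}\ge z-z^2/2$ for $z\ge0$, and $p'_{i,t}\le p_{i,t}$, its conditional mean is at least
$$\sum_ip'_{i,t}\ell_{i,t}-M_t\Big(\frac\eta2+\frac\gamma\eta\Big)=\sum_ip'_{i,t}\ell_{i,t}-\eta M_t.$$
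Lemma 1 still applies to the brackets in (10), because $1/p_{i,t}\le x_{i,t}^2/a_{i,t}$. Each has conditional mean at least $a_{i,t}\ell_{i,t}/x_{i,t}^2-2/(u_{i,t}b_{i,t})$. The two loss terms add up to $\sum_ip_{i,t}\ell_{i,t}$.

*Upper bound on $V_{T+1}$.* Inequality (8) holds on the first segment and on each segment that begins with a fresh shift. Let $\mathcal T$ be the set of rounds $t\le T$ in these segments.

If a segment $[s,s']$ begins with a shift to an incumbent $i$, then $w_{i,s}\ge\gamma e^{-\eta\Lambda_{s-1}}$. Hence
$$1\ge p'_{i,s'}\ge\gamma\exp\Big(\eta\Lambda_{s'}-\eta\Lambda_{s-1}-\eta\sum_{t=s}^{s'-1}\hat\ell_{i,t}\Big),$$
which means that $\Lambda_{s'}-\Lambda_{s-1}\le\sum_{t=s}^{s'-1}\hat\ell_{i,t}+\eta^{-1}\log(1/\gamma)$.

Combining the two bounds gives
$$R_T(i^T)\le4M_T+\sum_{t\in\mathcal T}b_{i_t,t}+2\sum_{t=1}^T\sum_{i\le M_t}\frac1{u_{i,t}b_{i,t}}+\eta M_TT+\frac{k_1}\eta\log\frac1\gamma.$$
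The set $\mathcal T$ consists of the first segment and at most $2^r$ others, so the proof of (13) applies to the sum over $\mathcal T$. Together with (15), this proves the theorem. ∎

## Appendix C. Proof of Theorem 7

Let $\varepsilon=\frac1{10}\min\{1,\sqrt{(J-1)M/T}\}$. Independently of the others, each node is *active* with probability $1/J$, in which case one of its cells, chosen uniformly, is *good*. Given this configuration, the losses are independent Bernoulli variables, with mean $\frac12-\varepsilon$ on the good cells and $\frac12$ elsewhere.

*The comparison sequence.* The active nodes that are contained in no other active node are disjoint, and there are at most $2^{J-1}$ of them. Take the fresh sequence that follows their good cells. A node of level $j$ is of this kind with probability $\frac1J(1-\frac1J)^j$, and the windows of one level have total length $T/2$. The expected number of rounds that the sequence spends in good cells is thus at least
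$$\frac T2\sum_{j<J}\frac1J\Big(1-\frac1J\Big)^j\ge\frac T2\Big(1-\frac1e\Big)\ge0.3\,T.\tag{16}$$

*The learner.* Let $\mathbb P_{v,0}$ be the law of the history of play given that $v$ is inactive, and $\mathbb P_{v,i}$ its law given that $(v,i)$ is good. Set $\nu_{v,i}=\mathbb E_{v,0}N_{v,i}$. The cells are disjoint and $\mathbb EN_{v,i}\ge(1-1/J)\nu_{v,i}$, so
$$\sum_{(v,i)}\nu_{v,i}\le\frac{JT}{J-1}.\tag{17}$$

Given the configuration of the other nodes, the two environments differ only on the cell $(v,i)$. Each play of this cell contributes $-\frac12\log(1-4\varepsilon^2)\le4\varepsilon^2$ to the relative entropy. By the chain rule and convexity,
$$\mathrm{KL}(\mathbb P_{v,0}\,\|\,\mathbb P_{v,i})\le4\varepsilon^2\nu_{v,i}.$$
If $v$ has level $j$, then $0\le N_{v,i}\le W_j$, and Pinsker's inequality gives
$$\mathbb E_{v,i}N_{v,i}\le\nu_{v,i}+\varepsilon W_j\sqrt{2\nu_{v,i}}.$$

The cell is good with probability $1/(JK_j)$, and $W_j/K_j=T/M$ at every level. There are $JM/2$ cells. By Cauchy–Schwarz and (17), the expected number of plays of good cells is at most
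$$\frac1J\sum_{(v,i)}\nu_{v,i}+\frac{\varepsilon T}{JM}\sum_{(v,i)}\sqrt{2\nu_{v,i}}\le\frac T{J-1}+\varepsilon T\sqrt{\frac T{(J-1)M}}\le0.2\,T.\tag{18}$$

By (16) and (18), the regret averaged over the configuration and the losses is at least $\varepsilon T/10$. Some realization of the configuration and the losses therefore attains at least this value. ∎

## Appendix D. Proof of Theorem 8

We construct one adversary against which the learner must explore every level in $\mathcal C$ in order to meet its guarantees, while gaining almost nothing from doing so. The cost of this exploration then appears in its regret against a constant expert.

*The adversary.* Let $(g_j)$ and $\mathcal C$ be as in Section 5.1. Fix $J\ge1$ and an integer $m\ge\rho_0^{-2}$. Consider the dyadic schedule, with $n$ so large that
$$\Delta_j:=4g_j\sqrt{M/T}\le\frac1{200}\qquad\text{for all }j<J.$$
Add a *safe* expert, which is present from round 1 and is a candidate of no node. There are $M+1\le2M$ experts, so the learner's regret is at most $\sqrt2\,\rho_r\sqrt{MT}$ against $2^r$ shifts. Define the quotas
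$$q_j=\Big\lfloor\frac1{20000\,\Delta_j^2}\Big\rfloor\ge\frac1{40000\,\Delta_j^2}.$$

Each node $v$ independently draws a uniform candidate $e_v$. Given these draws and the past, the losses are Bernoulli variables. Outside the cells, their mean is $\frac12$. In a cell $(v,i)$ of level $j$, their mean is

- $\frac12-11\Delta_j$, if $i=e_v$ and the cell has so far been played fewer than $q_j$ times;
- $\frac12+\Delta_j$ otherwise.

The learner's guarantee holds conditionally on the adversary's randomness. It therefore applies, on average, to comparison sequences that depend only on the draws $(e_v)$.

Let $N_j$ be the total number of plays of cells of level $j$, and let
$$\theta_j=2^{-j}\sum_{v\text{ of level }j}\mathbb P(N_{v,e_v}\ge q_j).$$

*Step 1: exhausting the quotas takes many plays.* Let $v$ have level $j$. Let $\mathbb P_{v,i}$ be the law of the history given $e_v=i$, and let $\mathbb P_{v,0}$ be its law when no candidate is drawn for $v$. Given the other draws, these environments differ only on the first $q_j$ plays of $(v,i)$.

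The relative entropy between Bernoulli laws of means $\mu$ and $\mu'$ is at most $(\mu-\mu')^2/(\mu'(1-\mu'))$. Hence
$$\mathrm{KL}(\mathbb P_{v,0}\,\|\,\mathbb P_{v,i})\le q_j\frac{144\,\Delta_j^2}{0.24}\le\frac1{32}.$$
By Pinsker's inequality, each $\mathbb P_{v,i}$ is within $1/8$ of $\mathbb P_{v,0}$ in total variation. The true law $\mathbb P$ of the history is the average of the $\mathbb P_{v,i}$, so it is within $1/4$ of each of them. Summing over the $M/2$ cells of level $j$,
$$\mathbb EN_j\ge q_j\sum_{(v,i)}\Big(\mathbb P_{v,i}(N_{v,i}\ge q_j)-\frac14\Big)=\frac{q_jM}2\Big(\theta_j-\frac14\Big).\tag{19}$$

*Step 2: the learner gains little.* Call *excess* a loss minus $\frac12$, and let $X$ be the learner's expected total excess. At most $2^jq_j$ plays at level $j$ have the lower mean, and
$$\sum_{j<J}12\Delta_j\,2^jq_j\le\frac{12\cdot2^J}{20000\,\Delta_0}\le\frac{\sqrt{MT}}{m\rho_0}\le\rho_0\sqrt{MT}.$$
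Therefore
$$X\ge\sum_{j<J}\Delta_j\,\mathbb EN_j-\rho_0\sqrt{MT}.\tag{20}$$

*Step 3: the quotas must often be exhausted.* Fix $j<J$. Consider the fresh sequence that adopts $e_v$ at its entry for each node $v$ of level $j$, and follows the safe expert before the first of these entries. It has at most $2^j$ shifts. We bound the sum of its conditional mean excesses over one such node $v$, in three parts.

- Before $e_v$ enters, the sequence follows the safe expert or lies in a cell of level less than $j$. These rounds contribute at most $W_j\Delta_j$.
- From the entry of $e_v$ to the middle of $v$, it lies outside the cells or in cells of levels $l>j$, with at most one cell per level. Since $\Delta_l\le2^{(l-j)/2}\Delta_j$, these rounds contribute at most $\sum_{j<l<J}W_l\Delta_l\le2.5\,W_j\Delta_j$.
- The window of $v$ contributes at most $W_j\Delta_j\big(1-12\cdot\mathbf 1\{N_{v,e_v}<q_j\}\big)$.

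Summing over the $2^j$ nodes, the expected total excess of the sequence is at most
$$\frac T2\Delta_j\big(4.5-12(1-\theta_j)\big).$$

Suppose that $j\in\mathcal C$ and $\theta_j\le\frac12$. This quantity is then at most $-\frac34T\Delta_j=-3\rho_j\sqrt{MT}$. By (20), the regret against the sequence is at least $(3\rho_j-\rho_0)\sqrt{MT}\ge2\rho_j\sqrt{MT}$, which contradicts the guarantee.

Hence $\theta_j>\frac12$ for every $j\in\mathcal C$ with $j<J$, and (19) gives
$$\Delta_j\,\mathbb EN_j\ge\frac{\Delta_jq_jM}8\ge\frac{\sqrt{MT}}{1.28\cdot10^6\,\rho_j}.\tag{21}$$

*Step 4: comparison with the safe expert.* The safe expert has mean excess zero, so $X\le\sqrt2\,\rho_0\sqrt{MT}$. With (20) and (21), this yields
$$\sum_{j\in\mathcal C,\ j<J}\frac1{\rho_j}\le1.28\cdot10^6\,(1+\sqrt2)\,\rho_0.$$
By (11), $\sum_{j<J}1/\rho_j\le2\cdot10^7\rho_0$. Letting $J\to\infty$ completes the proof. ∎
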